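# Experiment-as-Menu: The Minimax Welfare Cost of Strategy-Proof Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial that assigns treatments by reported preferences must cope with treatment effects that depend on those preferences. I determine, up to logarithmic factors, how much subject welfare such a trial must lose. There are $K\ge3$ arms, capacity constraints, no payments, and $n$ i.i.d. subjects whose normalized preferences have a bounded density. Outcomes are bounded but may depend on preferences in any way. I propose an adaptive design that is exactly strategy-proof and always meets the capacities. For fixed $K$ and capacity shares, its total expected loss against the best incentive compatible rule is $\tilde O(n^{1-\gamma})$, where $\gamma=1/\max\{2,K-2\}$. No strategy-proof design has a smaller worst-case exponent, even if it is shown every counterfactual outcome of all other subjects. Requiring mean squared error $v$ for average treatment effects makes the minimax loss $\tilde\Theta(n^{1-\gamma}+1/v)$. Finally, suppose preferences follow a known logit model and capacities permit free choice. Any fixed per-subject accuracy is then attainable with a sample size polynomial in $K$, provided welfare gives preferences a fixed positive weight. With zero weight, a superpolynomial sample size can be necessary.

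*Keywords:* Clinical Trial, Adaptive Experiment, Market Design, Strategy-Proofness, Selection on Gains, Minimax Regret

## 1 Introduction

Subjects in a trial often know something about what will work for them. A patient who dreads group therapy may gain little from it, and a worker eager for training may gain a lot. An experimenter who cares about her subjects would like to use this knowledge. She faces two obstacles. She does not know how effects vary with preferences, and subjects will misreport if doing so gets them a treatment they like better.

Narita's (2019) Experiment-as-Market (EXAM) brings preferences and effects into a single design. Subjects buy assignment probabilities with artificial budgets, at prices discounted by predicted effects. Those predictions are inputs, and the incentive theorem holds them fixed when a subject changes her report. EXAM therefore does not say how to use effects that vary with private preferences, or how to learn them. Narita leaves open an explicit welfare objective, a sequential version of the design, and the choice of the probability floor $\epsilon$.

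This paper treats these three questions as one problem. The benchmark is the highest welfare attainable by an incentive compatible design that knows the population. I ask how close an experiment can come when it knows nothing about outcomes. I assume a fixed number $K\ge3$ of arms, i.i.d. subjects, bounded outcomes, and a bounded density of normalized preferences. I assume no smoothness or functional form for treatment effects.

I call the proposed design Experiment-as-Menu. Each subject receives her favorite lottery from a menu computed from earlier subjects' data. The design is exactly strategy-proof and never exceeds a capacity. Up to logarithms, its total welfare loss is

$$
\sqrt n\quad\text{for }K=3,4,\qquad\qquad n^{1-1/(K-2)}\quad\text{for }K\ge5 .
$$

These rates are optimal. They remain optimal for an experimenter who, before treating each subject, is shown all potential outcomes of everybody else. In this worst-case sense, having to experiment costs subjects only a logarithmic factor. The reason is a structural fact about incentive compatibility: a mixture of truthful rules contains enough randomization to evaluate the rules being mixed, on average, almost at the full-information rate.

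I then derive the frontier between welfare and the precision of average treatment effects, which pins down the order of $\epsilon$. Last, I let $K$ grow in a known logit model with capacities that permit free choice. There, counting preferences as part of welfare makes the required sample size polynomial in $K$ for each fixed accuracy.

All the guarantees are statistical. I do not claim that the designs are fast to compute.

Section 2 motivates menus, and Section 3 sets up the model and the design. Section 4 gives the matching welfare bounds, Section 5 covers estimation, and Section 6 covers many treatments. Section 7 concludes. Appendix A contains the proofs.

### 1.1 Comparison with Existing Designs

#### Preference-Based Designs

Besides EXAM, preference-based designs include the selective trials of Chassang, Padró i Miquel and Snowberg (2012), the multistage EXAM of Wang et al. (2022), and the multi-arm design of Kaji (2026). Li and Slivkins (2022) study incentives to participate.

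The closest work is Kido (2023). He lets effects depend on private preferences, finds the optimal strategy-proof rule for two arms, and learns it from a completed experiment at rate $n^{-1/2}$. With two arms there are two preference types, and a rule is a pair of numbers. With more arms, the rules form an infinite-dimensional class. I also impose capacities and count the losses of the experimental subjects themselves.

#### Contextual Bandit Algorithms

My problem is a contextual bandit in which subjects report the contexts. I build on policy elimination (Dudík et al., 2011), its extension to resource constraints (Badanidiyuru, Langford and Slivkins, 2014), and posterior sampling (Thompson, 1933; Russo and Van Roy, 2014).

Existing bounds for nonparametric policy classes do not give the rates above. The elimination algorithm of Bibaut, Chambaz and van der Laan (2020) needs finite covers in the supremum norm, which truthful rules lack. Their greedy algorithm, for bracketing entropy exponent $k$, gives roughly $n^{2/3}$ when $k\le2$ and $n^{1-1/(k+1)}$ when $k>2$. See also Foster and Krishnamurthy (2018). The relevant exponent here is $k=K-2$, so those bounds are polynomially larger than mine.

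#### Learning Mechanisms

Wu, Zhong and Yang (2025) obtain $\tilde O(\sqrt n)$ regret in a principal-agent model with finitely many types. Dughmi, Han and Nisan (2014), Gonczarowski and Weinberg (2018), and Balcan and Beyhaghi (2023) study the learning of revenue-maximizing mechanisms. A seller's payoff is a known function of the buyer's type and choice. The experimenter's payoff is an unknown function, observed only at the assigned arm.

## 2 Why Menus?

#### Incentive Considerations

Suppose a program helps only those who like it far more than the alternatives. If enthusiasts received a discount on the program, everybody who intended to buy it would claim enthusiasm. The experimenter can separate the two groups only by offering lotteries between which they choose differently. For example, one lottery could combine a high chance of the program with a risk of the control, while another offers a second treatment for sure. Every truthful rule is such a menu, and a menu need not be a budget set.

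#### Statistical Considerations

Without incentive constraints, the best rule could not be learned at all. Divide the preference space into far more than $n$ equally likely pieces, and let a coin decide for each piece whether treatment helps or harms. Almost every subject comes from a piece that has not been seen before, so the data say nothing about her. Truthful rules cannot follow such patterns closely. The question is how much this restriction helps.

## 3 Experiment-as-Menu

### 3.1 Framework

A design problem has the following parts.

- **Arms** $t=0,\dots,K-1$, with $K\ge3$. The control $0$ is unlimited. Treatment $t\ge1$ has integer capacity $nc_t$, where $c_t\in(0,1]$. Let $\underline c=\min_{t\ge1}c_t$.
- **Subjects** $i=1,\dots,n$, who arrive in order, with $n\ge3$.
- **Preferences** $w_i$, which are private. Subject $i$ values a lottery $q$ in the simplex $\Delta$ at $w_i\cdot q$. There are no payments, so I normalize $w_i$ to lie in
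$$\Omega=\{w\in[0,1]^K:\ \min_tw_t=0,\ \max_tw_t=1\}.$$
- **Potential outcomes** $Y_i(t)\in[0,1]$, which the experimenter wants to be high. They may be health outcomes, or an index combining health with $w_{it}$. She observes only the outcome at the assigned arm $D_i$.

The set $\Omega$ consists of $K(K-1)$ faces, one for each choice of a worst and a best arm. Each face is a copy of $[0,1]^k$, where $k=K-2$. I give each face Lebesgue measure and put $\gamma=1/\max\{2,k\}$.

**Assumption 1.** The pairs $(w_i,Y_i(\cdot))$ are i.i.d. from an unknown population $P$, under which $w_i$ has a density bounded by a known $M\ge1$.

Let $\mathcal P$ be the set of these populations. Except in Section 6 and its proof, $C$ and $\kappa$ denote positive constants that depend only on $K$, $M$ and $\underline c$. They may change from line to line.

A *rule* is a measurable map $\pi:\Omega\to\Delta$. It is *truthful* if $w\cdot\pi(w)\ge w\cdot\pi(w')$ for all $w,w'$. Constant rules are truthful, and so are mixtures of truthful rules. Define a rule's welfare and usage, and the benchmark, by

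$$
V(\pi)=E\sum_tY(t)\pi_t(w),\qquad U_t(\pi)=E\,\pi_t(w),
$$
$$
V^*=\sup\{V(\pi):\ \pi\text{ truthful},\ U_t(\pi)\le c_t\text{ for all }t\ge1\}.
$$

**Definition 1** (Designs). A *design* chooses $D_i$ as a measurable function of all reports, a random seed, and the arms and observed outcomes of earlier subjects. An *informed design* may also use all potential outcomes of all subjects other than $i$. Either kind is:

- *feasible* if it never exceeds a capacity;
- *strategy-proof* if, for each $i$ and any reports and potential outcomes of the others, the map from $i$'s report to the distribution of $D_i$ is truthful.

Its *regret* under truthful reporting is $R_n(P)=nV^*-E\sum_iY_i(D_i)$.

The benchmark also bounds designs that are incentive compatible only in expectation and only approximately. That is the kind of guarantee EXAM provides.

**Proposition 1** (Benchmark). *Fix $P\in\mathcal P$ and a feasible design. Suppose that, when the others report truthfully, no subject of any type gains more than $\delta$ in expectation by misreporting. Then $\frac1nE\sum_iY_i(D_i)\le V^*+C\sqrt\delta$.*

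### 3.2 Experimental Designs

The design needs a finite list of rules and a measure of how well one experiment evaluates another rule.

A *library* $\Pi$ is a finite ordered set of truthful rules such that every truthful $\pi$ has some $\pi'\in\Pi$ with $\int_\Omega|\pi-\pi'|_1\le1/(Mn)$. Appendix A.1 shows that libraries exist. Let $\pi^\circ=\pi^\circ(P)$ be the first member of $\Pi$ that maximizes $V$ subject to $U_t\le c_t+1/n$ for all $t\ge1$. Then $V(\pi^\circ)\ge V^*-1/n$.

For $l\ge0$, divide each face into dyadic cells of side $2^{-l}$, allotting boundary points so that the partitions are nested. A cell $Q$ of level $l$ has volume $|Q|=2^{-lk}$. For a rule $\pi$ and a finitely supported distribution $\nu$ over rules, put

$$
\pi_{Qt}=\inf_{w\in Q}\pi_t(w),\qquad d_{Qt}(\pi)=\pi_{Qt}-\pi_{Q^+t}\ge0,\qquad a_{Qt}(\nu)=E_{\pi\sim\nu}\,\pi_{Qt}.
$$

Here $Q^+$ is the parent of $Q$, and $\pi_{Q^+t}=0$ at level $0$. For a batch of $b$ subjects, let $L=\lceil\gamma\log_2b\rceil$ and

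$$
W_b(\pi,\nu)=\sum_{Q\text{ of level}\le L}\ \sum_t\ d_{Qt}(\pi)\sqrt{\frac{|Q|}{a_{Qt}(\nu)+1/n}} .
$$

This quantity is large when $\pi_t$ varies a lot in places where $\nu$ seldom assigns arm $t$.

**Definition 2** (Experiment-as-Menu). Fix $\epsilon\in[0,1/(2K)]$. Group the subjects into phases $j=0,1,\dots$ of size $2^j$, truncating the last. In phase $j$, choose a distribution $\nu_j$ on $\Pi$. A subject who reports $w$ receives an independent draw from

$$
p^\epsilon(w)=(1-K\epsilon)\,E_{\pi\sim\nu_j}\pi(w)+\epsilon\mathbf 1 .
$$

Once any treatment reaches its capacity, all later subjects receive the control. There are two ways to choose $\nu_j$.

- **Posterior version.** Given a prior on $\mathcal P$, let $\nu_j$ be the posterior distribution of $\pi^\circ(P)$ at the start of phase $j$.
- **Prior-free version.** Start from $\Pi_0=\Pi$. Let $\nu_j$ minimize $\max_{\pi\in\Pi_j}W_{2^j}(\pi,\nu)$ over distributions $\nu$ on $\Pi_j$. After the phase, compute the estimates $\hat V,\hat U_t$ and the tolerance $\eta_j=C_12^{-\gamma j}(\log n)^{5/2}$ of Appendix A.1. Set
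$$
A_j=\{\pi\in\Pi_j:\hat U_t(\pi)\le c_t+2\eta_j\text{ for all }t\ge1\},
$$
$$
\Pi_{j+1}=\{\pi\in A_j:\hat V(\pi)\ge\max_{A_j}\hat V-6\eta_j/\underline c\}.
$$
If $A_j$ is empty, keep $\Pi_{j+1}=\Pi_j$.

The posterior version amounts to sampling a plausible population and offering the best menu for it. Predicted effects enter through the prior.

## 4 Welfare and Incentive

### 4.1 Welfare

**Proposition 2** (Welfare Guarantee). *Both versions of Experiment-as-Menu are feasible and strategy-proof. For every $P\in\mathcal P$, the prior-free version satisfies*

$$
R_n(P)\le C\left(n^{1-\gamma}(\log n)^{5/2}+n\epsilon\right).
$$

*For every prior on $\mathcal P$, the posterior version satisfies the same bound on average over that prior.*

The bound holds with $\epsilon=0$, so learning needs no forced randomization. This is the difficult part. A design that concentrates on good rules gives some arms tiny probabilities, and inverse probability weights then become large.

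For intuition, consider smooth rules, extended to $\mathbb R^K$. A truthful rule is the gradient of a convex function (Rochet, 1987), so its Jacobian is positive semidefinite. This gives $|\nabla\pi_t|^2\le\partial_t\pi_t\sum_s\partial_s\pi_s$. Both factors on the right are linear in $\pi$. For the mixture $p=E_\nu\pi$, the Cauchy-Schwarz inequality yields

$$
\frac{E_\nu|\nabla\pi_t|}{\sqrt{p_t+1/n}}\le\Big(\partial_t\log(p_t+1/n)\cdot\sum_s\partial_sp_s\Big)^{1/2}.
$$

The left side compares the detail that must be learned with the randomization available for learning it. On the right, the first factor integrates to $O(\log n)$ over a box and the second to $O(1)$. So the candidate rules cannot have much detail where their mixture gathers little data. Lemma 1 proves a version of this statement without smoothness.

### 4.2 Incentive

A subject's menu is fixed before she reports. Truth-telling is therefore optimal even if she sees all earlier data. When $\epsilon>0$ it can be made uniquely optimal, by replacing the uniform lottery in the floor with her favorite lottery in a small ball around it. This changes only constants.

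No other strategy-proof design improves on the exponent.

**Proposition 3** (Lower Bound). *Every feasible and strategy-proof informed design has $\sup_{P\in\mathcal P}R_n(P)\ge\kappa\,n^{1-\gamma}$.*

Every design is an informed design, so Propositions 2 and 3 determine the minimax regret up to a factor $O((\log n)^{5/2})$. They also show that access to the other subjects' counterfactuals is worth at most that factor.

## 5 Information

The experimenter may also want the average treatment effects $ATE_t=E[Y(t)-Y(0)]$. No capacity can bind on the first $n_0=n\underline c$ subjects. Writing $p_{it}$ for their assignment probabilities, define

$$
\widehat{ATE}_t=\frac1{n_0}\sum_{i\le n_0}Y_i(D_i)\left(\frac{1\{D_i=t\}}{p_{it}}-\frac{1\{D_i=0\}}{p_{i0}}\right).
$$

**Proposition 4** (Bias and Variance). *Under Experiment-as-Menu with $\epsilon>0$, $\widehat{ATE}_t$ is unbiased and has variance at most $2/(\epsilon n\underline c)$.*

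Consider all feasible strategy-proof designs that allow every $ATE_t$ to be estimated with mean squared error at most $v$ throughout $\mathcal P$. Let $R^*(n,v)$ be the infimum of their worst-case regrets.

**Corollary 1** (Welfare-Information Frontier). *If $4K/(n\underline c)\le v\le1/64$, then*

$$
\kappa\left(n^{1-\gamma}+1/v\right)\ \le\ R^*(n,v)\ \le\ C\left(n^{1-\gamma}(\log n)^{5/2}+1/v\right).
$$

*The prior-free version with $\epsilon=2/(vn\underline c)$ attains the upper bound.*

The term $1/v$ is the familiar tradeoff between regret and inference in bandits (Simchi-Levi and Wang, 2023). The corollary shows that the cost of learning the best menu adds to this term and does not multiply it. A floor of order $n^{-\gamma}$ is therefore free in terms of rates.

## 6 Many Treatments

The exponent $1-\gamma$ approaches one as $K$ grows. This suggests that even modest accuracy needs an enormous sample when there are many treatments. Whether it does depends on whether preferences count toward welfare.

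In this section only, replace the density condition in Assumption 1 by a logit model. Subjects are i.i.d., with unnormalized preferences $w_{it}=\xi_t+G_{it}$. The vector $\xi\in[0,1]^K$ is known, and the $G_{it}$ are independent standard Gumbel variables. Rules are defined on $\mathbb R^K$. Capacities permit free choice, meaning that $c_t\ge\Pr(t\text{ is the favorite arm})$.

Outcomes $Y_i(t)\in[0,1]$ still depend on $w_i$ in any way. Welfare from arm $t$ is now $Y_i(t)+\lambda w_{it}$, and $V$, $V^*$ and regret refer to this measure.

**Proposition 5** (Many Treatments).

*(a) For all $\lambda,\eta>0$ there is a constant $A=A(\lambda,\eta)$ with the following property. Whenever $n\ge K^A$, some feasible strategy-proof design has regret at most $\eta n$ for every outcome distribution.*

*(b) Let $\lambda=0$, $\xi=0$ and $c_t=1$ for all $t$. There is an absolute $\kappa>0$ such that, for large even $K$ and $n\le\exp(\kappa K^{1/4})$, every design has regret at least $n/5$ for some outcome distribution.*

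Two facts combine in part (a). Truthfulness makes a rule close in mean square to a sum of terms that each involve few preference coordinates. A positive weight on preferences makes good rules concentrate on few arms per subject, so that this approximation controls outcomes. The exponent $A$ produced by the proof grows very quickly as $\lambda$ or $\eta$ shrinks.

## 7 Takeaway and Future Directions

Suppose effects depend arbitrarily on private preferences that have a bounded density. An exactly strategy-proof trial can still approach the best incentive compatible assignment of its own subjects. In the worst case it does so almost as fast as if it saw the other subjects' counterfactuals.

Several questions remain. I have not closed the logarithmic gap or given a fast algorithm. The lower bound uses dominant strategies, and weaker incentive requirements might allow faster rates. The model also assumes that subjects comply with their assignments and that the distribution of preferences does not change as evidence accumulates.

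## A Appendix

### A.1 Methodological Details

#### Preliminaries

Extend any rule to nonconstant $x\in\mathbb R^K$ by normalizing $x$. At constant $x$, use any fixed value in its range. If $\pi$ is truthful, then $h_\pi(x)=x\cdot\pi(x)=\sup_wx\cdot\pi(w)$ is convex, and $\pi(x)$ is a subgradient at $x$. In particular, $\pi_t$ is nondecreasing in the coordinate direction $e_t$. Whenever I define a rule by best responses from a compact menu, ties are broken lexicographically.

Let $B=\{\alpha\mathbf 1+\beta w:\alpha\in[0,1],\ \beta\in[1,2],\ w\in\Omega\}\subset[0,3]^K$. This parametrization is injective and has Jacobian $\beta^k\ge1$ on each face. So for any $f\ge0$ on $\Omega$, extended by normalization,

$$
\int_\Omega f\le\int_Bf. \tag{1}
$$

If $f:\mathbb R\to[0,y]$ is nondecreasing and $\rho>0$, then

$$
\int_{\mathbb R}[f(x)-f(x-\rho)]\,dx\le\rho y. \tag{2}
$$

Finally, every truthful $\pi$ satisfies

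$$
V(\pi)\le V^*+\max_{t\ge1}(U_t(\pi)-c_t)_+/\underline c. \tag{3}
$$

To see this, let $x$ be the smaller of $1$ and the last term. Mixing $\pi$ with weight $x$ on the control gives a truthful rule that meets the capacities, and it lowers welfare by at most $x$.

#### Mixtures of Truthful Rules

Write $Q_l(w)$ for the level-$l$ cell containing $w$.

**Lemma 1.** *Let $\nu$ be a finitely supported distribution over truthful rules, and let $p=E_\nu\pi$. For all $l\ge0$ and all $t$,*

$$
\int_\Omega\frac{p_t(w)-a_{Q_l(w)t}(\nu)}{\sqrt{p_t(w)+1/n}}\,dw\le C\,2^{-l}\log n,
$$

*where $C$ depends only on $K$.*

*Proof.* Put $s=2^{1-l}$ and $r=2Ks$. For convex $h$, define

$$
Sh(x)=\frac1K\sum_{u=0}^{K-1}\,[h(x+re_u)+h(x-re_u)-2h(x)]\ge0 .
$$

**Step 1.** *If $\pi$ is truthful, $|z|_\infty\le s$ and $\rho>0$, then*

$$
\pi_t(x+z)\ge\pi_t(x-\rho e_t)-Sh_\pi(x)/\rho. \tag{4}
$$

Write $h=h_\pi$. The subgradient inequality and two uses of convexity give

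$$
\begin{aligned}
\rho\,\pi_t(x+z)&\ge2h(x+z)-2h(x+z-\rho e_t/2)\\
&\ge2h(x+z)-h(x+2z)-h(x-\rho e_t)\\
&\ge[h(x)-h(x-\rho e_t)]-[h(x+2z)+h(x-2z)-2h(x)].
\end{aligned}
$$

The last line uses $3h(x)\le2h(x+z)+h(x-2z)$. The first bracket is at least $\rho\,\pi_t(x-\rho e_t)$. The second is $\psi(2z)$, where $\psi(y)=h(x+y)+h(x-y)-2h(x)$ is convex and even. Hence

$$
\psi(2z)\le\frac1K\sum_u\psi(2Kz_ue_u)\le\frac1K\sum_u\psi(re_u)=Sh(x).
$$

This proves (4).

**Step 2.** Let $x=\alpha\mathbf 1+\beta w\in B$. For every $w'\in Q_l(w)$, the point $\alpha\mathbf 1+\beta w'$ is within $s$ of $x$ in the supremum norm. So the right side of (4) is a lower bound on $\pi_{Q_l(w)t}$. That right side is linear in $\pi$. Averaging over $\nu$ gives, for every $\rho>0$,

$$
p_t(x)-a_{Q_l(w)t}\le p_t(x)-p_t(x-\rho e_t)+Sh_p(x)/\rho. \tag{5}
$$

**Step 3.** Put $g=p_t+1/n$. Partition $B$ into the sets $\{y/2<g\le y\}$, where $y$ runs over the $O(\log n)$ powers of two in $[1/n,2]$. On the set indexed by $y$, apply (5) with $\rho=s/\sqrt y$. Since $g(x-\rho e_t)\le g(x)\le y$ there, the integrand of the lemma is at most

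$$
\sqrt{2/y}\,\big[\min\{g(x),y\}-\min\{g(x-\rho e_t),y\}\big]+\sqrt2\,Sh_p(x)/s .
$$

The bracket is nonnegative everywhere. By (2), the first term has integral at most $\sqrt{2/y}\cdot3^{K-1}\rho y=\sqrt2\cdot3^{K-1}s$ over $[0,3]^K$. Summing over $y$ gives $Cs\log n$.

The second term does not depend on $y$. Along $e_u$, the function $h_p(x+re_u)-h_p(x)$ is nondecreasing with values in $[0,r]$. So (2) gives $\int_{[0,3]^K}Sh_p\le3^{K-1}r^2$, and the second term contributes at most $Cs$. Inequality (1) finishes the proof. ∎

Taking $\nu$ to be a point mass and $n=3$ shows that every truthful rule satisfies

$$
\int_\Omega(\pi_t(w)-\pi_{Q_l(w)t})\,dw\le C2^{-l}. \tag{6}
$$

Bounded functions that are constant on level-$l$ cells form a bounded subset of a finite-dimensional space. The truthful rules are therefore totally bounded in $L^1$, and libraries exist.

#### Evaluating All Truthful Rules at Once

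Consider a batch of $b\le n$ subjects assigned by $p^\epsilon=(1-K\epsilon)E_\nu\pi+\epsilon\mathbf 1$. For each cell of level at most $L$, estimate $\theta_{Qt}=E[Y(t)1\{w\in Q\}]$ by

$$
\hat\theta_{Qt}=\frac1b\sum_i\frac{1\{w_i\in Q,\ D_i=t\}\,Y_i(D_i)}{p^\epsilon_t(w_i)}\qquad\text{if } b\,a_{Qt}|Q|\ge\log n,
$$

and by $\hat\theta_{Qt}=0$ otherwise. Let $\hat V(\pi)$ be $\sum_{Q,t}d_{Qt}(\pi)\hat\theta_{Qt}$, clipped to $[0,1]$. Usage $U_t$ is welfare for the artificial outcome $Y(u)=1\{u=t\}$, so the same formula defines $\hat U_t$. Let $\operatorname{err}(\pi)$ be the largest absolute error among $\hat V(\pi)$ and the $\hat U_t(\pi)$.

**Lemma 2.** *There are constants $C_0,C_1\ge1$, depending only on $K$ and $M$, such that*

$$
\mathcal E_b(\pi,\nu)=C_0\Big(\sqrt{(\log n)/b}\ W_b(\pi,\nu)+b^{-\gamma}\Big)
$$

*has the following properties.*

*(i) For every $P\in\mathcal P$, with probability at least $1-n^{-2}$, every truthful $\pi$ has $\operatorname{err}(\pi)\le\mathcal E_b(\pi,\nu)$.*

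*(ii) $E_{\pi\sim\nu}\,\mathcal E_b(\pi,\nu)\le C_1b^{-\gamma}(\log n)^{5/2}$.*

*Proof.* (i) Write $a=a_{Qt}$. I claim that with the stated probability, for all cells, arms and outcomes considered,

$$
|\hat\theta_{Qt}-\theta_{Qt}|\le C\sqrt{\frac{|Q|\log n}{b(a+1/n)}}. \tag{7}
$$

Suppose $ba|Q|<\log n$. Then $b(a+1/n)|Q|\le2\log n$ and the error is at most $M|Q|$, which gives (7).

Suppose instead that $ba|Q|\ge\log n$. Then $a\ge1/n$, and $p_t^\epsilon\ge a/2$ on $Q$. The summands are i.i.d. with mean $\theta_{Qt}$, lie in $[0,2/a]$, and have second moment at most $2M|Q|/a$. By Bernstein's inequality, with probability at least $1-n^{-3}/C'$ the error is at most

$$
C\sqrt{\frac{|Q|\log n}{ba}}+C\,\frac{\log n}{ba},
$$

where $C'$ can be made as large as needed by increasing $C$. The second term is at most the first. There are $O(2^{Lk})=O(n)$ cells, so a union bound proves the claim.

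The increments $d_{Qt}(\pi)$ telescope, so $\sum_{Q,t}d_{Qt}(\pi)\theta_{Qt}=E\sum_tY(t)\pi_{Q_L(w)t}$. By (6), this is within $Cb^{-\gamma}$ of $V(\pi)$. Multiplying (7) by $d_{Qt}(\pi)\ge0$ and summing proves (i).

(ii) Level $0$ contributes at most $C$ to $E_\nu W_b(\pi,\nu)$. Level $l\ge1$ contributes

$$
2^{lk/2}\sum_{Q,t}|Q|\,\frac{a_{Qt}-a_{Q^+t}}{\sqrt{a_{Qt}+1/n}} .
$$

For $a\ge0$, the function $y\mapsto(y-a)/\sqrt{y+1/n}$ is increasing on $[0,\infty)$. Since $a_{Qt}\le p_t$ on $Q$, Lemma 1 at level $l-1$ bounds this contribution by $C2^{l(k/2-1)}\log n$. Summing over $l\le L$ gives $E_\nu W_b\le Cb^{1/2-\gamma}(\log n)^2$. ∎

### A.2 Proofs

#### Proof of Proposition 1

Let $\pi^i(w)$ be the distribution of $D_i$ when $i$ reports $w$ and the others are truthful. Let $\bar\pi$ be the average of these rules. Given $w_i$, the arm $D_i$ is independent of $Y_i(\cdot)$. So the design's average welfare is $V(\bar\pi)$, and $U_t(\bar\pi)\le c_t$.

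Let $\pi$ choose a best response from the closure of the range of $\bar\pi$, and put $h=h_\pi$. For $x\in B$, the hypothesis gives $x\cdot\bar\pi(x)\ge h(x)-2\delta$. Also $h(x-\rho e_t)\ge(x-\rho e_t)\cdot\bar\pi(x)$. Hence

$$
\bar\pi_t(x)\ge\frac{h(x)-h(x-\rho e_t)-2\delta}{\rho}\ge\pi_t(x-\rho e_t)-\frac{2\delta}\rho .
$$

By (1) and (2), $\int_\Omega(\pi_t-\bar\pi_t)_+\le C(\rho+\delta/\rho)$ for every $\rho>0$. Both rules sum to one, so optimizing over $\rho$ gives $\int_\Omega|\pi-\bar\pi|_1\le C\sqrt\delta$. Their welfare and usage thus differ by at most $C\sqrt\delta$. Applying (3) to $\pi$ proves the result. ∎

#### Proof of Proposition 2

Feasibility follows from the stopping provision. Each subject faces a truthful rule that does not depend on her own report, so the design is strategy-proof.

To bound regret, first run the design without the stopping provision. Let $p^{(j)}=E_{\nu_j}\pi$. Steps 1 and 2 show that, for every completed phase $j$ and all $t\ge1$,

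$$
E[V^*-V(p^{(j+1)})]\le C\eta_j,\qquad E(U_t(p^{(j+1)})-c_t)_+\le C\eta_j. \tag{8}
$$

Write $\mathcal E$ for $\mathcal E_{2^j}$, and note that $\eta_j\ge1/n$.

**Step 1: the prior-free version.** On pairs of distributions over $\Pi_j$, the function $E_{\pi\sim\mu}\mathcal E(\pi,\nu)$ is continuous, linear in $\mu$ and convex in $\nu$. The minimax theorem and Lemma 2(ii) give

$$
\max_{\pi\in\Pi_j}\mathcal E(\pi,\nu_j)=\max_\mu\min_\nu E_{\pi\sim\mu}\mathcal E(\pi,\nu)\le\max_\mu E_{\pi\sim\mu}\mathcal E(\pi,\mu)\le\eta_j .
$$

By Lemma 2(i), with probability at least $1-1/n$, all rules in $\Pi_j$ have errors at most $\eta_j$ in every completed phase $j$. Work on this event.

Suppose $\pi^\circ\in\Pi_j$. Then $\pi^\circ\in A_j$ and $\hat V(\pi^\circ)\ge V^*-2\eta_j$. Every $\pi\in A_j$ has $U_t(\pi)\le c_t+3\eta_j$, so (3) gives $\hat V(\pi)\le V^*+\eta_j+3\eta_j/\underline c$. Therefore $\pi^\circ\in\Pi_{j+1}$. By induction, $\pi^\circ$ is never removed.

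It follows that every $\pi\in\Pi_{j+1}$ has $V(\pi)\ge V^*-3\eta_j-6\eta_j/\underline c$ and $U_t(\pi)\le c_t+3\eta_j$. The complementary event contributes at most $1/n$ to each expectation. This proves (8).

**Step 2: the posterior version.** Here expectations also average over the prior. Given the data before phase $j$, the rule $\pi^\circ$ has distribution $\nu_j$. So $E\,\mathcal E(\pi^\circ,\nu_j)\le\eta_j$ by Lemma 2(ii).

Draw $\pi'$ from $\nu_{j+1}$ using fresh randomness. The rules $\pi'$ and $\pi^\circ$ have the same joint distribution with the data through phase $j$. Those data determine $\nu_j$, $\hat V$ and $\hat U_t$. Consequently,

$$
E\,\mathcal E(\pi',\nu_j)\le\eta_j,\quad E\hat V(\pi')=E\hat V(\pi^\circ),\quad E(\hat U_t(\pi')-c_t)_+=E(\hat U_t(\pi^\circ)-c_t)_+ .
$$

Errors never exceed one, so Lemma 2(i) bounds both $E\operatorname{err}(\pi^\circ)$ and $E\operatorname{err}(\pi')$ by $2\eta_j$. Thus $E[V^*-V(\pi')]\le5\eta_j$ and $E(U_t(\pi')-c_t)_+\le5\eta_j$. Averaging over the draw of $\pi'$ and using Jensen's inequality gives (8).

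**Step 3: summation and capacities.** Let $T=n^{1-\gamma}(\log n)^{5/2}+n\epsilon$. The floor changes welfare and usage by at most $K\epsilon$ per subject. Summing (8) over the phases shows that the unstopped run has regret at most $CT$. It also gives $E\sum_i(u_{it}-c_t)_+\le CT$, where $u_{it}$ is the probability that $D_i=t$ given the earlier subjects' data.

Let $\tau$ be the first time a treatment reaches capacity, with $\tau=n$ if none does. The stopped and unstopped runs agree through $\tau$, so stopping costs at most $E(n-\tau)$. If treatment $t$ is exhausted at $\tau$, then

$$
(n-\tau)c_t=\sum_{i\le\tau}(1\{D_i=t\}-c_t)\le\sum_{i\le n}(u_{it}-c_t)_++\max_{i'\le n}\Big|\sum_{i\le i'}(1\{D_i=t\}-u_{it})\Big| .
$$

The last term has expectation at most $2\sqrt n$ by Doob's inequality. Summing over $t$ gives $E(n-\tau)\le CT$. ∎

#### Proof of Proposition 3

Throughout, $w=(0,z,1)$ with $z$ uniform on $[0,1]^k$. I use the bound

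$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\delta)\,\|\,\mathrm{Ber}(\tfrac12-\delta)\big)\le22\delta^2\qquad\text{for }0\le\delta\le1/4. \tag{9}
$$

**Case 1: $k\le2$.** Under $P_\pm$, let $Y(1)$ be Bernoulli with mean $\frac12\pm\delta$, independent of $w$, where $\delta=1/(8\sqrt n)$. All other outcomes equal $\frac12$. Let $N_1\in[0,nc_1]$ count the assignments to arm $1$. The two regrets are $\delta(nc_1-E_+N_1)$ and $\delta E_-N_1$.

By (9) and Pinsker's inequality, the two laws of all preferences and potential outcomes are within $1/2$ in total variation. So the regrets sum to at least $\delta nc_1/2=c_1\sqrt n/16$.

**Case 2: $k\ge3$.** Divide $[0,1]^k$ into $N=s^{-k}$ cubes $Q$ of side $s$, with lower corners $z_Q$. Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^k$. Scale it so that $|\varphi|$, $|\nabla\varphi|$ and the operator norm of its Hessian are at most one. On $Q$, put $g(z)=(\partial_1\varphi)((z-z_Q)/s)$.

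Draw independent uniform signs $\sigma_Q$. In population $P_\sigma$, let $Y(1)=(1+\sigma_Qg(z))/2$ for $z\in Q$. All other outcomes equal $\frac12$.

*The benchmark.* The function

$$
f(z)=|z|^2/2+s^2\sum_Q\sigma_Q\,\varphi((z-z_Q)/s)
$$

is convex, with $|\partial_tf|\le2$ and $|f-z\cdot\nabla f|\le2k$. Put $\beta=\min\{\underline c,1/K\}/2$ and $\beta'=\beta/(2k)$. Define

$$
q_t(z)=\beta+\beta'\partial_tf(z)\quad(1\le t\le k),\qquad q_{K-1}(z)=\beta+\beta'(f(z)-z\cdot\nabla f(z)),
$$

and give the remaining probability to the control. Each treatment probability lies in $[0,2\beta]$, so these are lotteries that meet the capacities.

Type $z$ reporting $z'$ obtains $\beta(1+\sum_tz_t)+\beta'[f(z')+\nabla f(z')\cdot(z-z')]$. By convexity, this is largest at $z'=z$. Letting types off the face choose from the same menu gives a truthful rule.

On $Q$ we have $q_1=\beta+\beta'(z_1+s\sigma_Qg)$. Hence

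$$
E_\sigma V^*\ge\tfrac12+\kappa_0s,\qquad\kappa_0=\tfrac{\beta'}2\int(\partial_1\varphi)^2>0. \tag{10}
$$

*The design.* Fix subject $i$. Let $\mathcal S$ be the set of cubes occupied by the other subjects, so $|\mathcal S|\le n$. Condition on their preferences and on the signs in $\mathcal S$. This fixes all their potential outcomes, and subject $i$ then faces a truthful rule. The signs outside $\mathcal S$ remain uniform and are independent of $(w_i,D_i)$. Therefore

$$
EY_i(D_i)\le\tfrac12+\tfrac12E\sup_{\pi\text{ truthful}}\ \sum_{Q\in\mathcal S}\sigma_Q\int_Qg\,\pi_1. \tag{11}
$$

For truthful $\pi$, the function $u(z)=h_\pi(0,z,1)$ is convex, bounded by one and $1$-Lipschitz, and $\pi_1=\partial_1u$ almost everywhere. Bronshtein's (1976) theorem covers such functions on $[0,1]^k$ by $\exp(C\delta^{-k/2})$ balls of radius $\delta$ in the supremum norm.

For two such functions, $\partial_1(u-u')$ is bounded by one and has variation at most two on each line in direction $z_1$. Integration by parts along these lines gives $\|\pi_1-\pi_1'\|_2^2\le4\|u-u'\|_\infty$. Inequalities of this kind appear in Delalande and Mérigot (2023). The functions $\pi_1$ therefore have $L^2$ covering number at most $\exp(C\delta^{-k})$.

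Replacing $\pi_1$ by its nearest point in a $\delta$-net changes the sum in (11) by at most $\delta\sqrt{n/N}$. The set $\mathcal S$ is independent of the signs, and

$$
\sum_Q\Big(\int_Qg\,(\pi_1-\pi_1')\Big)^2\le\|\pi_1-\pi_1'\|_2^2/N .
$$

Dudley's chaining bound, stopped at scale $\delta<1$, thus bounds the expected supremum in (11) by

$$
\delta\sqrt{n/N}+CN^{-1/2}\int_{\delta/2}^1x^{-k/2}dx\ \le\ \delta\sqrt{n/N}+CN^{-1/2}\delta^{1-k/2}.
$$

With $\delta=As$, the right side is $s(A\sqrt{n/N}+CA^{1-k/2})$. Since $k\ge3$, we can choose a constant $A$ with $CA^{1-k/2}\le\kappa_0/2$. Then take $1/s=\lceil(A'n)^{1/k}\rceil$, with a constant $A'$ so large that $As<1$ and $A\sqrt{n/N}\le\kappa_0/2$.

By (10) and (11), the regret averaged over $\sigma$ is at least $n\kappa_0s/2\ge\kappa n^{1-1/k}$. ∎

#### Proof of Proposition 4 and Corollary 1

Given the earlier subjects' data, each summand of $\widehat{ATE}_t$ has mean $ATE_t$ and second moment at most $2/\epsilon$. The centered summands are martingale differences. This proves Proposition 4. Together with Proposition 2, it also gives the upper bound in the corollary.

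For the lower bound, let $Y(0)=1$ and $Y(t)=0$ for $t\ge2$. Under $P_\pm$, let $Y(1)$ be Bernoulli with mean $\frac12\pm2\sqrt v$, independent of $w$. By Markov's inequality, an estimator with mean squared error at most $v$ distinguishes the two populations with error probability at most $1/4$ under each. By Pinsker's inequality, the two laws of the observed data then have KL divergence at least $1/2$.

By the chain rule and (9), this divergence is at most $88v\,E_+N_1$. Since $V^*=1$, we get $R_n(P_+)\ge E_+N_1/4\ge1/(704v)$. Combining this with Proposition 3 completes the proof. ∎

#### Proof of Proposition 5

In this proof $C$ is an absolute constant, $|\cdot|$ is the Euclidean norm, and $\|\pi\|^2=E|\pi(w)|^2$.

**Part (a).** The route from a first-order bound to low-degree approximation follows Klivans, O'Donnell and Servedio (2008).

I use the following result of Bobkov and Houdré (1997). Let $X$ have i.i.d. coordinates whose density $f$ and distribution function $F$ satisfy $f\ge\frac12\min\{F,1-F\}$. Then every smooth Lipschitz $\phi$ satisfies $E|\phi(X)-\operatorname{med}\phi(X)|\le C\,E|\nabla\phi(X)|$, in any dimension. The Gumbel law qualifies because $f=-F\log F$. Translating the coordinates does not affect the conclusion.

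**Step 1: a dimension-free derivative bound.** Convolving a truthful rule with a narrow Gaussian gives the smooth gradient of a convex function, with values in $\Delta$. These smoothed maps converge to the rule in $\|\cdot\|$. It is therefore enough to prove (12) and (13) below for a smoothed map $\pi$.

Its Jacobian $D\pi$ is positive semidefinite, so its Frobenius norm is at most its trace. Integration by parts gives

$$
E\|D\pi\|_F\le\sum_tE\,\partial_t\pi_t=\sum_tE[\pi_t(1-e^{-G_t})]\le1 .
$$

**Step 2: few coordinates interact.** Fix an integer $J\ge1$. Include each coordinate in a set $S$ independently with probability $1/J$, and let $w^S$ redraw the coordinates in $S$.

Apply the Bobkov-Houdré inequality in those coordinates to $\zeta\cdot\pi$, and then average over $S$ and a standard Gaussian vector $\zeta$. We have $E_\zeta|\zeta\cdot x|=\sqrt{2/\pi}\,|x|$ and $E_{\zeta,S}|\nabla_S(\zeta\cdot\pi)|^2=\|D\pi\|_F^2/J$. Hence $E|\pi(w)-\pi(w^S)|\le CJ^{-1/2}$. The same bound holds for the second moment, because $\Delta$ is bounded.

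Let $\pi=\sum_T\pi^T$ be the orthogonal Hoeffding decomposition, in which $\pi^T$ depends only on the coordinates in $T$. Then

$$
E|\pi(w)-\pi(w^S)|^2=2\sum_T\big(1-(1-1/J)^{|T|}\big)\|\pi^T\|^2 .
$$

Writing $\pi^{<J}=\sum_{|T|<J}\pi^T$, we obtain

$$
\|\pi-\pi^{<J}\|^2\le CJ^{-1/2}. \tag{12}
$$

**Step 3: discretization.** Fix an integer $H\ge3$. Split each coordinate axis into $H^2$ equally likely intervals, and let $\mathsf A$ be conditional expectation given the $K$ intervals. Let $w^t$ redraw coordinate $t$ within its interval. The Efron-Stein inequality gives $\|\pi-\mathsf A\pi\|^2\le\frac12\sum_tE|\pi(w)-\pi(w^t)|^2$.

The outermost $H$ intervals on each side have total probability $2/H$. On the other intervals, the density $f_t$ of $w_t$ is at least $1/(2H)$. A point $x$ in one of them lies between $w_t$ and its redraw with probability at most $H^{-2}\le2f_t(x)/H$. Integrating $|\partial_t\pi|$ between the two points and using Step 1 gives $E|\pi(w)-\pi(w^t)|\le C/H$. Thus

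$$
\|\pi-\mathsf A\pi\|^2\le CK/H. \tag{13}
$$

By (12) and (13), every truthful rule $\pi$ is within $C(J^{-1/4}+\sqrt{K/H})$ of $\mathsf A\pi^{<J}$. The latter lies in the unit ball of a fixed space of dimension at most $K(1+KH^2)^J$. Take $J$ to be a large constant and $H$ a large multiple of $K$. For each $\delta>0$, the truthful rules can then be split into at most $\exp(K^{A_0(\delta)})$ groups of $\|\cdot\|$-diameter at most $\delta$.

**Step 4: good rules use few arms.** Let $\mathcal G$ contain the truthful rules that meet the capacities and satisfy $E[\max_tw_t-w\cdot\pi(w)]\le1/\lambda$. Free choice belongs to $\mathcal G$. Any rule violating the last inequality has lower welfare than free choice. So $V^*=\sup_{\mathcal G}V$.

Call an arm *close* if $w_t\ge\max_uw_u-\Gamma$. By the logit formula, the probability that arm $t$ is close is at most $e^\Gamma$ times the probability that it is the favorite. So at most $e^\Gamma$ arms are close on average. A rule in $\mathcal G$ puts expected mass at most $1/(\lambda\Gamma)$ on the other arms. By the Cauchy-Schwarz inequality, all $\pi,\pi'\in\mathcal G$ satisfy

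$$
E|\pi-\pi'|_1\le2/(\lambda\Gamma)+e^{\Gamma/2}\|\pi-\pi'\| .
$$

Choose $\Gamma$ and then $\delta$ so that this is at most $\eta/4$ within each group. From each group that meets $\mathcal G$, select a member of $\mathcal G$ whose value of $\lambda E[w\cdot\pi]$ is within $\eta/4$ of the supremum over those members. Some selected rule has welfare at least $V^*-\eta/2$.

**Step 5: the design.** Assign the first $n_1=\lceil\sqrt n\rceil$ subjects uniformly. Estimate the outcome term of each selected rule's welfare by inverse probability weighting. The preference term is known. The summands lie in $[0,K]$, so by Hoeffding's maximal inequality the expected largest error is at most $CK\sqrt{K^{A_0}/n_1}$.

Offer the estimated best rule to the remaining subjects, with the stopping provision of Definition 2. This design is feasible and strategy-proof. Since $c_t\ge1/(eK)$, Step 3 of the proof of Proposition 2 gives $E(n-\tau)\le CK^2\sqrt n$. Each subject in the pilot or after $\tau$ loses at most $1+\lambda(1+\log K)$ in expectation. Regret per subject is therefore at most

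$$
\frac\eta2+CK\sqrt{K^{A_0}/n_1}+\frac{CK^2\,(1+\lambda(1+\log K))}{\sqrt n}.
$$

This is at most $\eta$ when $n\ge K^A$ and $A$ is large enough.

**Part (b).** Split the arms into two halves. Let $r=\lfloor\kappa_1K^{1/4}\rfloor$ for a small constant $\kappa_1$. For each set $S$ of $r$ arms, independently choose one half $\ell(S)$ at random. A subject whose $r$ favorite arms form $S$ has outcomes $Y(t)=1\{t\in\ell(S)\}$.

Consider the menu with one lottery for each $S$. That lottery spreads probability $0.1$ uniformly over $S$ and $0.9$ uniformly over $\ell(S)$. Let $g$ be the gap between a subject's $r$th and $(r+1)$th largest utilities. Let $Z$ be the difference between her mean utilities for the two halves. She chooses the lottery of her own top set whenever $0.1g/r>0.9|Z|$.

The variables $e^{-w_t}$ are i.i.d. exponential. Given the $(r+1)$th smallest, say $y$, the $r$ smaller ones are i.i.d. with a decreasing density on $[0,y]$. Each exceeds $e^{-x}y$ with probability at most $x$. Hence $\Pr(g\le1/(20r))\le0.05$.

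Also $EZ=0$ and $\operatorname{Var}Z\le7/K$. For small $\kappa_1$, Chebyshev's inequality gives $\Pr(|Z|>1/(180r^2))\le0.05$. So the subject chooses her own top set with probability at least $0.9$, and $V^*\ge0.81$ for every choice of labels.

Under any design, averaging over the labels, a subject's expected outcome is $1/2$ unless another subject has the same top set. That event has probability at most $n/\binom Kr$. For large $K$, this is at most $1/5$ when $n\le\exp(\kappa_1K^{1/4})$. Average welfare is then at most $0.6$, so some choice of labels gives regret at least $n/5$. ∎
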